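# Tight Bounds for Approximating Counterfactually Optimal Action Sequences in High-Dimensional State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert who reviews $T$ past decisions, each among $N$ actions, may wish to know which $k$ of them should have been different. For continuous states and Lipschitz dynamics, Tsirtsis and Gomez-Rodriguez proved this problem NP-hard, solved it by an $A^*$ search based on anchor states, and asked for polynomial-time approximations. We determine how good such approximations can be when the dimension is unrestricted and single actions have bounded effects, as they do in the models those authors fit. Let $\Gamma$ be the Lipschitz scale of the effect of one change on the total reward. We prove that an additive error $\varepsilon k\Gamma$ requires $(eTN/k)^{\Omega(\min\{k,1/\varepsilon^2\})}$ evaluations of the model, and that an error $o(\sqrt k)\Gamma$ requires essentially exhaustive search. Both bounds hold for linear dynamics. We then match the first exponent for arbitrary nonlinear dynamics, which gives a polynomial-time additive approximation scheme in every dimension. Finally, we show that no choice of anchors turns the $A^*$ method into such a scheme: the best anchor sets have quasi-polynomial size in the worst case.

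## 1 Introduction

Which few doses would a clinician change if they could treat the same patient again? How much computation does it take to find out, if a nearly best answer will do? A structural causal model (SCM) makes the first question precise, because it lets us replay an episode with new actions and the same noise. This paper is about the second question.

With finitely many states, dynamic programming finds the best $k$ changes in polynomial time [2]. The work closest to ours, by Tsirtsis and Gomez-Rodriguez [1], treats states in $\mathbb R^D$. They prove that the exact problem is NP-hard by a reduction from partition. They also give an exact $A^*$ method, whose heuristic extrapolates from a finite set of *anchor* states using Lipschitz continuity. Its worst-case guarantee is that of exhaustive search, and they leave polynomial-time approximation as an open direction.

Their reduction relies on exponentially fine numerical differences, so it says little about coarse approximation. Discretizing the state gives approximations, but at a cost exponential in $D$. For a related discounted problem with dynamics that are nonexpansive in the maximum norm, Belomestny [3] recently showed that a cost exponential in the smaller of the dimension and the horizon is unavoidable. For the Euclidean norm used in [1], we find a different answer. Appendix A discusses further related work.

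**Our contributions.** Let $B$ be the number of action sequences with at most $k$ changes. For dynamics with bounded action effects, we prove the following.

1. An error $\lambda\sqrt k\,\Gamma$ requires $B^{\Omega(1/\lambda^2)}$ evaluations of the model for $1\le\lambda\le\sqrt k/210$, and $B^{1-o(1)}$ evaluations as $\lambda\to0$. We also prove a running-time lower bound under the exponential time hypothesis (ETH).
2. The exponent is optimal: $O(TN)\,B^{O(1/\lambda^2)}$ evaluations suffice for nonlinear dynamics in any dimension. Thus $\sqrt k\,\Gamma$ is the accuracy at which exhaustive search stops being necessary.
3. To certify an error $\varepsilon k\Gamma$, the $A^*$ method of [1] can need $N^{\Omega(\log(\varepsilon^2k)/\varepsilon^2)}$ anchors and node expansions, however the anchors are chosen. Quasi-polynomially many anchors always suffice.

## 2 A causal model with bounded action effects

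We use the model of [1]. States lie in $\mathbb R^D$, the action set $\mathcal A$ has $N\ge2$ elements, and transitions follow $s_{t+1}=g_S(s_t,a_t,u_t)$, where $g_S$ is bijective in the noise $u_t$. An observed episode $\{(s_t,a_t)\}_{t=0}^{T-1}$ therefore determines the noise and the counterfactual transition maps
$$f_{t,a}(s)=g_S(s,a,u_t),\qquad 0\le t\le T-2 .$$
Each $f_{t,a}$ is $K_t$-Lipschitz and each reward function $R(\cdot,a)$ is $C$-Lipschitz in the Euclidean norm, with $C>0$. We add one condition.

**Definition.** An instance has *action effects bounded by* $\Delta>0$ if, for all $t$, $a$ and $s\in\mathbb R^D$,
$$\|f_{t,a}(s)-f_{t,a_t}(s)\|\le\Delta,\qquad |R(s,a)-R(s,a_t)|\le CT\Delta. \tag{1}$$

The sepsis models of [1] satisfy this condition. Their reward ignores the action, and the action enters each network only as an additive term in the hidden layer, followed by Lipschitz maps.

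We measure errors in the unit
$$\Gamma=CT\Lambda\Delta,\qquad\text{where }\ \Lambda=\prod_{t=0}^{T-2}\max\{1,K_t\}.$$
Take any action sequence and restore one of its actions to the observed one. The immediate reward moves by at most $\Gamma$, and every later state moves by at most $\Lambda\Delta$. Hence the total reward moves by at most $2\Gamma$.

## 3 Problem statement and lower bounds

A sequence $a'=(a'_0,\dots,a'_{T-1})$ has a *change* at time $t$ if $a'_t\ne a_t$. It is *feasible* if it has at most $k$ changes, where $1\le k\le T$. Its outcome is
$$o(a')=\sum_{t=0}^{T-1} R(s'_t,a'_t),\qquad s'_0=s_0,\quad s'_{t+1}=f_{t,a'_t}(s'_t).$$
Let $\mathrm{OPT}$ be the best feasible outcome. A feasible sequence is *$\varepsilon$-optimal* if
$$o(a')\ge \mathrm{OPT}-\varepsilon k\Gamma .$$
The observed sequence is always $2$-optimal, so the question is the cost of making $\varepsilon$ small.

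An algorithm is given the episode and the constants above. A *query* returns $f_{t,a}(s)$ and $R(s,a)$ for any chosen $(t,s,a)$. Let $Q(T,N,k,\varepsilon)$ be the least worst-case number of queries with which a randomized algorithm finds an $\varepsilon$-optimal sequence with probability at least $2/3$, on all instances satisfying (1), in all dimensions. Write
$$B=\sum_{i\le k}\binom Ti(N-1)^i,\qquad H=\ln\frac{eTN}{k},\qquad \gamma(\eta)=3.5\,\eta\ln\frac e\eta .$$
Then $\ln B=\Theta(kH)$, and $\gamma(\eta)\to0$ as $\eta\to0$. All proofs are in Appendix B.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold.*

*(i) If $k\ge2$ and $\varepsilon\le1/210$, then*
$$Q(T,N,k,\varepsilon)\ge\tfrac23\exp\!\big(cH\min\{k,\varepsilon^{-2}\}\big)-2 .$$

*(ii) If $0<\eta\le1/2$, $T\ge1/\eta$ and $\varepsilon\sqrt k\le\eta^{3/2}/8$, then*
$$Q(T,N,k,\varepsilon)\ge\tfrac23B^{\,1-\eta-\gamma(\eta)}-2 .$$

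*Both bounds hold even for known dynamics $g_S(s,a,u)=\Pi s+v_a+u$, with $\Pi$ a permutation matrix.*

For the proof, we spend the budget on $j$ orthogonal directions and push about $k/j$ times along each. Typical choices of directions lead to states about $k/\sqrt j$ apart. This leaves room to hide a reward of height $\varepsilon k$ at one of them when $j\approx\varepsilon^{-2}$.

The same construction strengthens the hardness result of [1] when the algorithm can inspect the model.

**Theorem 2.** *Suppose the dynamics have the form in Theorem 1 and the Lipschitz reward is given as a polynomial-time program. Achieving error $\sqrt k\,\Gamma/24$ is NP-hard. Under ETH, no algorithm finds an $\varepsilon$-optimal sequence in time $\varphi(\varepsilon)\,n^{o(1/\varepsilon^2)}$, where $n$ is the input size and $\varphi$ is any computable function.*

Before matching these bounds, we show that our assumptions are needed to do so.

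**Proposition 3.** *Let $T=2k$, $N\ge3$ and $\varepsilon\le1/8$. Modify the problem in either of the following ways:*

*(a) replace the Euclidean norm by the $\ell_1$ norm throughout;*

*(b) require (1) only at the observed state $s=s_t$.*

*Then finding an $\varepsilon$-optimal sequence requires at least $\frac23N^{(1-\gamma(8\varepsilon))k-2}-2$ queries.*

## 4 Matching the lower bound via amplified actions

Our method summarizes an unknown optimal sequence by about $\varepsilon^{-2}$ of its changes, each exaggerated to make up for those left out. The resulting trajectory, the *guide*, need not be reachable by any action sequence. A real trajectory, the *follower*, then pursues it. The first step adapts Maurey's sampling argument [4] to compositions of nonlinear maps. The second is a discrete form of the extremal shift rule of Krasovskii and Subbotin [5].

**Normalizing and enlarging the state.** Let $\Lambda_t=\prod_{i<t}\max\{1,K_i\}$. At time $t$, use the coordinates $\sigma=s/(\Lambda_t\Delta)$, and put
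$$\tilde f_{t,a}(\sigma)=\frac{f_{t,a}(\Lambda_t\Delta\sigma)}{\Lambda_{t+1}\Delta},\qquad \tilde R_{t,a}(\sigma)=\frac{R(\Lambda_t\Delta\sigma,a)}{\Gamma}.$$
Let $\tilde f_{T-1,a}$ be the identity. Then $\tilde f_{t,a}$ is $1$-Lipschitz, $\tilde R_{t,a}$ is $(1/T)$-Lipschitz, and replacing $a$ by $a_t$ moves either by at most $1$. On $\mathbb R^{D+2}$, define
$$G_{t,a}(\sigma,y,l)=\big(\tilde f_{t,a}(\sigma),\ y+\tilde R_{t,a}(\sigma),\ l+\mathbf 1[a\ne a_t]\big).$$
This is the sum of a $1$-Lipschitz map and a $(1/T)$-Lipschitz map, and
$$\operatorname{Lip}(G_{t,a})\le1+1/T,\qquad \|G_{t,a}(x)-G_{t,a_t}(x)\|\le\sqrt3 . \tag{2}$$
If we run $a'$ from $(s_0/\Delta,0,0)$, the last two coordinates end at $o(a')/\Gamma$ and at the number of changes of $a'$.

**Guide and follower.** Given $p\in(0,1]$, a sequence $b$ and a common starting point $Z_0=X_0$, define
$$Z_{t+1}=G_{t,a_t}(Z_t)+\frac1p\big(G_{t,b_t}(Z_t)-G_{t,a_t}(Z_t)\big), \tag{3}$$
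$$a'_t\in\arg\min_{a\in\mathcal A}\|G_{t,a}(X_t)-G_{t,a_t}(Z_t)\|,\qquad X_{t+1}=G_{t,a'_t}(X_t). \tag{4}$$
Ties are broken by a fixed rule. If $b$ is a random thinning of a sequence $a^*$, each step of the guide is unbiased, and errors add in squares.

**Lemma 4.** *Let $G_{t,a}$, $0\le t<n$, be $\kappa$-Lipschitz maps of a Euclidean space, with $\kappa\ge1$ and $\|G_{t,a}(x)-G_{t,a_t}(x)\|\le\delta$ everywhere. Let $a^*$ have $m$ changes, and let $X^*$ be its trajectory from $X_0$. Independently for each $t$, let $b_t=a^*_t$ with probability $p$, and $b_t=a_t$ otherwise. Then*
$$\mathbb E\|Z_n-X^*_n\|^2\le\kappa^{2n}m\delta^2\Big(\frac1p-1\Big),\qquad \mathbb E\|Z_n-X_n\|^2\le\kappa^{2n}m\delta^2\Big(\frac1p+3\Big).$$

The follower uses $b$ but not $a^*$. Since $b$ has only about $pk$ changes, we can afford to guess it.

> **Algorithm 1.** Set $p=52^2/(\varepsilon^2k)$. If $p>1/2$, use exhaustive search. Otherwise, run the following trial $\lceil4e^{4pkH}\rceil$ times and return the best sequence found.
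>
> 1. Independently for each $t$, set $b_t=a_t$ with probability $1-pk/T$. Otherwise, draw $b_t$ uniformly from $\mathcal A\setminus\{a_t\}$.
> 2. Compute $a'$ from (3) and (4), starting at $(s_0/\Delta,0,0)$.
> 3. Undo all changes of $a'$ after the first $k$, and evaluate the resulting sequence.

**Theorem 5.** *Algorithm 1 returns an $\varepsilon$-optimal sequence with probability at least $2/3$. Consequently,*
$$Q(T,N,k,\varepsilon)\le O(TN)\exp\!\big(O(H\min\{k,\varepsilon^{-2}\})\big).$$

The exponent matches Theorem 1(i) for all $T$, $N$ and $k\ge2$. Apart from its queries, a trial takes $O(TND)$ arithmetic operations. The method therefore runs in polynomial time for fixed $\varepsilon$. If $N$ and $T/k$ are also fixed, its cost is linear in the horizon.

## 5 The limits of $A^*$ search with anchor sets

Could better anchors give the method of [1] the same guarantee? We first recall that method.

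Let $L_{T-1}=C$ and $L_t=C+K_tL_{t+1}$, and fix a finite nonempty anchor set $\mathcal S_\dagger\subset\mathbb R^D$. A search node $(s,l,t)$ records a state, the number of changes used and the time. The heuristic is $\hat V(s,l,T-1)=\max_aR(s,a)$ and, for $t<T-1$,
$$\hat V(s,l,t)=\max_a\Big\{R(s,a)+\min_{z\in\mathcal S_\dagger}\big[\hat V(z,l_a,t+1)+L_{t+1}\|z-f_{t,a}(s)\|\big]\Big\}. \tag{5}$$
Here $l_a=l+\mathbf 1[a\ne a_t]$, and only $a=a_t$ is allowed when $l=k$. The priority of a node is its accumulated reward plus $\hat V$. Starting from $(s_0,0,0)$, the search repeatedly expands a queued node of highest priority and queues its children.

We say that the search has *certified accuracy $\varepsilon$* once every queued node has priority at most $\mathrm{OPT}+\varepsilon k\Gamma$. Exact termination requires this. So does stopping early because the highest priority is within $\varepsilon k\Gamma$ of the best outcome found.

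**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le1/70$, $k\ge\varepsilon^{-2}$, $T\ge2k$ and $N\ge\varepsilon^{-4}$. There are dynamics $g_S(s,a,u)=s+v_a+u$ and an episode, with $K_t=\Delta=C=1$ and $D=O(\varepsilon^{-2}\ln N)$, such that for every $1$-Lipschitz reward $R:\mathbb R^D\to[0,\varepsilon k]$ and every anchor set, certifying accuracy $\varepsilon$ requires*
$$|\mathcal S_\dagger|+\#\{\text{expanded nodes}\}\ \ge\ N^{\,c\ln(\varepsilon^2k)/\varepsilon^2}.$$

The reason is that the penalties in (5) add linearly. A single small region without anchors can be charged again at every step. The method must therefore cover a ball of radius about $\varepsilon k$ at resolution about $1/\varepsilon$.

For fixed $\varepsilon$, $N=k$ and $T=2k$, the bound is $k^{\Omega(\log k)}$, whereas Algorithm 1 is polynomial. Quasi-polynomial growth is the right answer for anchors.

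**Proposition 7.** *For every instance satisfying (1) and every $\varepsilon\in(0,1]$, some anchor set of size $(TN)^{O(\log^3(2k)/\varepsilon^2)}$ certifies accuracy $\varepsilon$ without expanding any node.*

## 6 Conclusions

We have determined the query complexity of approximate counterfactual optimization with bounded action effects in unrestricted dimension, up to constants in the exponent and a factor $O(TN)$. A polynomial-time additive approximation scheme exists, its exponent $1/\varepsilon^2$ cannot be improved, and the anchor heuristic cannot attain it.

These are worst-case results. The unit $\Gamma$ is large for strongly expanding dynamics and pessimistic for contracting ones. Our constants give no gain at budgets as small as $k=3$, where the search of [1] works well in practice. We have not closed the gap between $\log k$ and $\log^3k$ in Section 5. We also do not know whether a polynomial-time scheme exists that evaluates the model only at reachable states.

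## Appendix A. Further related work

**Counterfactual explanations.** Lally et al. [6] seek few action changes that remain effective when the causal model is uncertain. Artelt et al. [7] prove inapproximability for counterfactual explanations of one-shot predictors. We are not aware of earlier dimension-free approximation bounds for the problem of [1].

**Lower bounds for planning.** Hiding a small bump, or a rewarding leaf, is a standard device [3, 8, 9], and Lemma 9 below is an instance of it. Theorem 1 identifies how many hiding places Euclidean dynamics can offer at each accuracy. Proposition 3(a) is an $\ell_1$ counterpart of the maximum-norm bound in [3]. That paper also exploits repeated visits to a small region, an idea related to our proof of Theorem 6.

**Sampling and control with a guide.** Barman [10] turned Maurey's lemma into additive approximation schemes for static problems. Random guides for the extremal shift rule go back to Krasovskii and Kotelnikova. Averboukh develops them for general Markov models [11] and for Markov chains on spatial lattices [12], and the squared-distance estimate in Lemma 4 is of that type. Our guide differs in making only $O(\varepsilon^{-2})$ jumps along the model's own action directions, so its description does not depend on $D$. Proposition 7 uses the binary merging scheme of Bentley and Saxe [13].

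## Appendix B. Proofs

In all lower bounds, $\mathcal A=\{0,\dots,N-1\}$, every observed action is $0$, and $C=K_t=\Delta=1$. Thus $\Gamma=T$.

### B.1 Two auxiliary lemmas

For real $x\ge0$, let $B(P,x)$ be the number of words in $\mathcal A^P$ with at most $x$ nonzero letters. This is also the size of any Hamming ball of radius $x$, and $B=B(T,k)$.

**Lemma 8.** *Let $1\le j\le P$ and $1\le P'\le P$ be integers, let $0<\eta\le1$, and put $H'=\ln(ePN/j)$. Then:*

*(a) $jH'/3.5\le\ln B(P,j)\le jH'$;*

*(b) $B(P,\eta j)\le B(P,j)^{\gamma(\eta)}$;*

*(c) $B(P',j)\ge B(P,j)^{P'/P}$.*

*Proof.* For $0<x\le P$ and $\theta=x/(PN)$, we have
$$B(P,x)\,\theta^x\le(1+(N-1)\theta)^P\le e^x .$$
Hence $B(P,x)\le(ePN/x)^x$, which gives the upper bound in (a).

Next, $B(P,j)\ge2^j$ and $B(P,j)\ge\binom Pj(N-1)^j\ge(PN/2j)^j$. Therefore
$$jH'=j\ln(2e)+j\ln\frac{PN}{2j}\le\Big(\frac{\ln(2e)}{\ln2}+1\Big)\ln B(P,j)\le3.5\ln B(P,j).$$

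For (b), use $H'\ge1$ to get $\ln B(P,\eta j)\le\eta j\,(H'+\ln(1/\eta))\le\eta\ln(e/\eta)\,jH'$, and apply (a).

For (c), we use Shearer's inequality [14]: if every coordinate belongs to at least $q$ of the sets $I_1,\dots,I_n$, then every finite set $F$ of words satisfies $|F|^q\le\prod_i|F_{I_i}|$, where $F_I$ is the projection onto $I$. Apply it to the $P$ cyclic intervals of length $P'$, with $q=P'$. Each projection has size $B(P',j)$. ∎

Consider a mechanism $F_a(x)+u$, with each $F_a$ $1$-Lipschitz and $F_0(0)=0$, and an observed episode that stays at $0$. For an action sequence $\omega$, let $x_t(\omega)$ be its counterfactual state at time $t$.

Given $r>0$, append a *clock* coordinate. The mechanism copies this coordinate and adds noise, and its observed value at time $t$ is $2rt$. The clock then equals $2rt$ in every counterfactual episode. It affects neither $K_t=1$ nor the action effects. For $T_0<T$, define the $1$-Lipschitz reward
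$$R_\omega(s)=\max_{T_0\le t<T}\big(r-\|s-(x_t(\omega),2rt)\|\big)_+ . \tag{6}$$

**Lemma 9.** *Let $\omega$ be a random feasible sequence such that $\Pr[\|x_t(\omega)-x\|<r]\le\pi$ for all $x$ and all $T_0\le t<T$. Suppose an algorithm has error at most $(T-T_0)r/2$ with probability at least $2/3$ for every $1$-Lipschitz reward $R(s)$. Then it makes at least $2/(3\pi)-2$ queries in the worst case. This holds for both the Euclidean and the $\ell_1$ norm.*

*Proof.* The clock of a fixed state $s$ is at distance less than $r$ from at most one value $2rt$. Hence $\Pr[R_\omega(s)>0]\le\pi$.

Suppose the algorithm makes at most $Q$ queries. Fix its random choices and run it with the zero reward. With probability at least $1-Q\pi$ over $\omega$, its run with $R_\omega$ is identical.

Under $R_\omega$, the output of the zero-reward run earns nothing before time $T_0$, so its expected outcome is at most $(T-T_0)r\pi$. Since $\omega$ itself earns $(T-T_0)r$, success requires an outcome of at least $(T-T_0)r/2$. By Markov's inequality, this has probability at most $2\pi$. Averaging over the algorithm's random choices gives $2/3\le(Q+2)\pi$. ∎

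### B.2 Proof of Theorem 1

Choose positive integers $P,w,j$ with $wj\le k$ and $T_0:=wP<T$. Take orthonormal vectors $e_{i,a}$, for $i\in\mathbb Z_P$ and $1\le a<N$, and set
$$F_a(x)=\Pi x+v_a,\qquad \Pi e_{i,a}=e_{i+1,a},\qquad v_0=0,\qquad v_a=e_{0,a}\quad(a\ne0).$$
Draw $\beta\in\mathcal A^P$ uniformly among the words with at most $j$ nonzero letters. Let $\omega$ consist of $w$ copies of $\beta$ followed by zeros. It is feasible, and for $t\ge T_0$,
$$x_t(\omega)=w\sum_{i=0}^{P-1}\Pi^{\,t-1-i}v_{\beta_i}.$$
The $P$ summands lie in mutually orthogonal blocks. Thus words at Hamming distance $h$ give states at distance at least $w\sqrt h$.

Put $r=\frac w2\sqrt{\eta j}$. Two words whose states lie in the same open ball of radius $r$ differ in fewer than $\eta j$ positions. Lemma 9 therefore applies with
$$\pi=B(P,\eta j)/B(P,j). \tag{7}$$

**Part (i).** Take
$$\eta=\tfrac1{40},\qquad j=\min\big\{\lfloor k/2\rfloor,\lfloor(210\varepsilon)^{-2}\rfloor\big\},\qquad w=\Big\lfloor\frac k{2j}\Big\rfloor,\qquad P=j\Big\lfloor\frac Tk\Big\rfloor .$$
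Then $j\ge1$, $w\ge k/(4j)$ and $T_0\le T/2$. Hence
$$\frac{(T-T_0)r}2\ge\frac{kT}{32\sqrt{40j}}\ge\varepsilon kT .$$
Moreover, $\gamma(1/40)<1/2$, and $ePN/j\ge e^H/2\ge e^{H/2}$ because $e^H\ge2e$. By Lemma 8(a) and (b),
$$\pi\le B(P,j)^{-1/2}\le e^{-jH/14}.$$
Since $j=\Omega(\min\{k,\varepsilon^{-2}\})$, the claim follows.

**Part (ii).** Take $w=1$, $j=k$ and $P=T-\lfloor\eta T\rfloor$. As $\eta T\ge1$, we have $T-T_0\ge\eta T/2$, so
$$\frac{(T-T_0)r}2\ge\frac{\eta^{3/2}\sqrt k\,T}8\ge\varepsilon kT .$$
By Lemma 8(b) and (c), $\pi\le B(T,\eta k)/B(P,k)\le B^{\gamma(\eta)-(1-\eta)}$. ∎

### B.3 Proof of Theorem 2

We reduce from deciding whether a graph on $n_0$ vertices has a clique of size $j\le n_0$. This problem is NP-hard. Under ETH, it has no algorithm with running time $\varphi(j)\,n_0^{o(j)}$ [15]. By adding vertices adjacent to all others, we may assume that $j$ is a square. This increases $j$ by a factor of at most $4$.

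Choose a prime $N\in[2n_0,4n_0]$. Identify $\mathcal A$ with $\mathbb F_N$, and the vertices with distinct field elements. Encode a $j$-tuple over $\mathbb F_N$ by evaluating the polynomial with these coefficients at $2j$ fixed points. This Reed–Solomon code has distance $j+1$, and the Berlekamp–Welch algorithm corrects $\lfloor j/2\rfloor$ errors in polynomial time.

Use the dynamics of Section B.2, with the clock, and with
$$P=T_0=k=2j,\qquad T=4j,\qquad w=1,\qquad r=\sqrt j/4 .$$
In (6), replace the profile $(r-d)_+$ by $(r^2-d^2)_+/(2r)$, where $d$ is the distance. The new bump is still $1$-Lipschitz, has height $r/2$, and is rational at rational states. Let $R$ be the maximum of these rewards over all $\omega$ that consist of the encoding of a $j$-clique followed by zeros. If there is no clique, let $R=0$.

We can evaluate $R(s)$ in polynomial time. Read $t$ from the clock, undo the shift, and round each of the $2j$ blocks to the nearest of $0$ and its basis vectors. Suppose $s$ is within distance $r$ of the state of a codeword. Each wrongly rounded block contributes at least $1/4$ to the squared distance, so at most $4r^2=j/4$ blocks are wrong. Decoding thus recovers the only codeword that can contribute to $R(s)$. We test whether it encodes a clique and evaluate its bump.

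If a clique exists, then $\mathrm{OPT}\ge2j\cdot r/2=j^{3/2}/4$. Otherwise, every outcome is $0$. For $\varepsilon=1/(33\sqrt j)$,
$$\frac{\sqrt k\,\Gamma}{24}\le\varepsilon k\Gamma=\frac{8j^{3/2}}{33}<\frac{j^{3/2}}4 .$$
So an $\varepsilon$-optimal sequence has positive outcome exactly when a clique exists. The instance has size polynomial in $n_0$, and $\varepsilon^{-2}=\Theta(j)$. Both claims follow. ∎

### B.4 Proof of Proposition 3

We apply Lemma 9 with $T_0=k$ and $r=4\varepsilon k$, so that $(T-T_0)r/2=\varepsilon kT$.

**(a)** Use the dynamics and the random sequence of Section B.2, with $P=j=k$ and $w=1$. The $\ell_1$ distance between two states is at least the Hamming distance between their words. By Lemma 8(b), we may take
$$\pi=B(k,8\varepsilon k)/N^k\le N^{-(1-\gamma(8\varepsilon))k}.$$

**(b)** Take orthonormal vectors $e_\beta$ indexed by all words $\beta$ of length at most $T$, including the empty word $\emptyset$. Define linear maps $M_a$ as follows:

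- $M_ae_\beta=e_{\beta a}$ if $0<|\beta|<T$, and $M_ae_\beta=0$ if $|\beta|=T$;
- $M_ae_\emptyset=e_\emptyset$ for $a\in\{0,1\}$, and $M_ae_\emptyset=e_{(a)}$ for $a\ge2$.

Each $M_a$ sends distinct basis vectors to distinct basis vectors or to zero, so $\|M_a\|\le1$. Put $F_a(x)=M_ax+\mathbf 1[a=1]\,e_\emptyset$. At the observed state $0$, the action effects are at most $1$.

Let $h=\lceil6\varepsilon k\rceil$. We may assume $h+1\le k$, since otherwise the claim is vacuous. Let $\omega$ consist of $h$ ones, the letter $2$, a uniform word $\beta$ of length $k-h-1$, and then zeros. It is feasible.

For $t\ge k$, the state $x_t(\omega)$ equals $h\,e_{2\beta0^{t-k}}$ plus a combination of basis vectors indexed by shorter words. Distinct $\beta$ therefore give states at distance at least $\sqrt2h\ge2r$. So we may take $\pi=N^{-(k-h-1)}$, and $k-h-1\ge(1-\gamma(8\varepsilon))k-2$. ∎

### B.5 Proof of Lemma 4

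Condition on $b_0,\dots,b_{t-1}$. This fixes $Z_t$ and $X_t$. It also fixes $X_{t+1}$, because (4) does not involve $b_t$. Put
$$\bar Z=G_{t,a_t}(Z_t),\qquad v=G_{t,a^*_t}(Z_t)-\bar Z .$$
Then $\|v\|\le\delta$, and $v=0$ unless $a^*$ has a change at time $t$. The point $Z_{t+1}$ equals $\bar Z+v/p$ with probability $p$, and $\bar Z$ otherwise. For every point $Y$ fixed by the conditioning, the conditional expectation therefore satisfies
$$\mathbb E\|Y-Z_{t+1}\|^2=\|Y-\bar Z-v\|^2+\Big(\frac1p-1\Big)\|v\|^2. \tag{8}$$

First take $Y=X^*_{t+1}$. Since $\bar Z+v=G_{t,a^*_t}(Z_t)$, the first term on the right of (8) is at most $\kappa^2\|X^*_t-Z_t\|^2$.

Next take $Y=X_{t+1}$, and let $Y'=G_{t,a^*_t}(X_t)$. Rule (4) gives $\|Y-\bar Z\|\le\|Y'-\bar Z\|$, and the bound on action effects gives $\|Y-Y'\|\le2\delta$. Hence
$$\|Y-\bar Z-v\|^2-\|Y'-\bar Z-v\|^2=\|Y-\bar Z\|^2-\|Y'-\bar Z\|^2+2\langle Y'-Y,v\rangle\le4\delta\|v\|.$$
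So in this case the first term on the right of (8) is at most $\kappa^2\|X_t-Z_t\|^2+4\delta\|v\|$.

Now take full expectations. Each step multiplies either mean squared distance by at most $\kappa^2$. Each of the $m$ changes adds at most $(1/p-1)\delta^2$ to the first and at most $(1/p+3)\delta^2$ to the second. Both start at $0$, which proves the lemma. ∎

### B.6 Proof of Theorem 5

If $p>1/2$, then $k=O(\varepsilon^{-2})$, and exhaustive search uses at most $TB\le Te^{kH}$ queries. From now on assume $p\le1/2$, so that $\varepsilon^{-2}\le k$.

Fix an optimal sequence $a^*$. Let $\mu^*$ be the law of $b$ in Lemma 4, and let $\mu$ be its law in Algorithm 1.

**Many guides are good under $\mu^*$.** By (2), Lemma 4 applies with $\kappa^{2T}\le e^2$ and $\delta^2=3$. It gives
$$\mathbb E_{\mu^*}\|X_T-X^*_T\|^2\le2e^2\cdot3k\Big(\frac2p+2\Big)\le\frac{18e^2k}p .$$
Let $J$ be the number of changes of $b$, so that $\mathbb E_{\mu^*}J\le pk$. Call $b$ *good* if
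$$\|X_T-X^*_T\|^2\le72e^2k/p\qquad\text{and}\qquad J\le4pk .$$
Two applications of Markov's inequality give $\mu^*(\text{good})\ge1/2$.

**A good guide gives a good sequence.** Let $d_y$ and $d_l$ be the last two coordinates of $X_T-X^*_T$. The follower's sequence has outcome at least $\mathrm{OPT}-|d_y|\Gamma$ and at most $k+|d_l|$ changes. Undoing a change costs at most $2\Gamma$. For good $b$, the error after step 3 is therefore at most
$$(|d_y|+2|d_l|)\,\Gamma\le\sqrt5\,\|X_T-X^*_T\|\,\Gamma\le e\sqrt{360k/p}\;\Gamma\le52\sqrt{k/p}\;\Gamma=\varepsilon k\Gamma .$$

**The algorithm samples a good guide.** For good $b$, we have $\mu^*(b)\le p^J$. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$,
$$\mu(b)\ge\Big(\frac{pk}{TN}\Big)^J\Big(1-\frac{pk}T\Big)^T\ge p^J\Big(\frac k{TN}\Big)^{4pk}e^{-2pk}\ge e^{-4pkH}\mu^*(b).$$
Each trial thus succeeds with probability at least $\frac12e^{-4pkH}$, and all trials fail with probability at most $e^{-2}<1/3$. A trial uses $O(TN)$ queries and $pk=52^2/\varepsilon^2$, which gives the stated bound. ∎

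### B.7 Proof of Theorem 6

**The dynamics.** Set
$$m=\lfloor(70\varepsilon)^{-2}\rfloor,\qquad\rho=\frac1{2\sqrt m}\ge35\varepsilon,\qquad D_0=\Big\lfloor\log_3\frac{N-1}m\Big\rfloor,\qquad D=mD_0 .$$
Since $N\ge\varepsilon^{-4}$, we have $(N-1)/m\ge3\sqrt N$. Hence $D=\Theta(\varepsilon^{-2}\ln N)$.

Take a maximal set of unit vectors in $\mathbb R^{D_0}$ with pairwise distances at least $1$. Comparing volumes shows that it has at most $3^{D_0}$ elements. By maximality, every unit vector has inner product at least $1/2$ with one of them.

Place a copy of this set in each of the $m$ blocks of $\mathbb R^D$. Assign the resulting vectors, of which there are at most $N-1$, to distinct nonzero actions. Set $v_a=0$ for all remaining actions, including $a=0$. Every $\theta\in\mathbb R^D$ has a block of norm at least $\|\theta\|/\sqrt m$, so
$$\max_a\langle v_a,\theta\rangle\ge\rho\|\theta\| . \tag{9}$$
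The observed episode stays at the origin. Thus $f_{t,a}(x)=x+v_a$, $L_t=T-t$ and $\mathrm{OPT}\le\varepsilon kT$.

**An uncovered point.** Fix a moment of the search. Let $\mathcal Z$ consist of the anchors and the states of the nodes expanded so far, and suppose that
$$|\mathcal Z|<(\rho^2k/4)^D. \tag{10}$$
By volume, the open balls of radius $1/\rho$ around $\mathcal Z$ do not cover the ball of radius $\rho k/4$ around the origin. Choose an uncovered point $x^\circ$ in that ball, and write $d(x)=\|x-x^\circ\|$. Then $d(0)\le\rho k/4$, and $d\ge1/\rho$ on $\mathcal Z$.

Whenever $d(x)\ge1/\rho$, inequality (9) with $\theta=x^\circ-x$ gives an action $a$ such that
$$d(x+v_a)^2\le d(x)^2-2\rho\,d(x)+1\le d(x)^2-\rho\,d(x)\le\big(d(x)-\rho/2\big)^2 .$$
We call it a *descent action*. It decreases $d$ by at least $\rho/2$.

**A lower bound on the heuristic.** Put $L=T-k\ge T/2$, so that $L_t\ge L$ for $t\le k$. Define
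$$W_t(x)=L\big((k-t)\rho/2-d(x)\big).$$
We claim that, for $0\le l\le t\le k$,
$$\hat V(x,l,t)\ge\begin{cases}W_t(x)&\text{if }d(x)\ge1/\rho,\\ W_t(x)-L\rho/2&\text{for every }x.\end{cases} \tag{11}$$

We use backward induction on $t$. Rewards and penalties are nonnegative, so $\hat V\ge0\ge W_k$, which settles $t=k$.

For $t<k$, all actions are allowed and $l_a\le t+1$. Every anchor falls under the first case of (11). Since $W_{t+1}$ is $L$-Lipschitz, recursion (5) gives
$$\hat V(x,l,t)\ge\max_a\min_{z\in\mathcal S_\dagger}\big[W_{t+1}(z)+L\|z-x-v_a\|\big]\ge\max_aW_{t+1}(x+v_a).$$
A descent action gives the first case of (11), and action $0$ gives the second.

**A queued node of high priority.** Start at the root. As long as the current node has been expanded, its state lies in $\mathcal Z$, and we move to its child under a descent action. After $t$ moves, $0\le d\le\rho k/4-t\rho/2$. Hence $t\le k/2$, and every move respects the budget.

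The walk therefore ends at an unexpanded node $(x,l,t)$. This node is the root or a child of an expanded node, so it is in the queue. The value $W_t(x)$ does not decrease along the walk, and accumulated rewards are nonnegative. By (11), the priority of the node is at least
$$W_0(0)-\frac{L\rho}2\ge\frac{L\rho k}4-\frac{L\rho}2\ge\frac{L\rho k}8\ge\frac{35}{16}\,\varepsilon kT>\mathrm{OPT}+\varepsilon k\Gamma .$$
So accuracy $\varepsilon$ is not certified while (10) holds. Finally,
$$(\rho^2k/4)^D\ge(\varepsilon^2k)^D\ge N^{c\ln(\varepsilon^2k)/\varepsilon^2}.\qquad∎$$

### B.8 Proof of Proposition 7

We use the normalized coordinates of Section 4. Since $L_t\le CT\Lambda/\Lambda_t$, a penalty $L_t\|s-s'\|$ is at most $\Gamma\|\sigma-\sigma'\|$.

**From rounding schemes to anchors.** A *rounding scheme* assigns a point $z_t$ to every feasible action prefix of length $t<T$, with $z_0=s_0/\Delta$. Suppose that every feasible $a'$ satisfies
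$$\sum_{t=0}^{T-2}\|z_{t+1}-\tilde f_{t,a'_t}(z_t)\|\le E . \tag{12}$$
Take as anchors all points of the scheme, in their original coordinates.

Unroll (5) from the root. At each step, choose a maximizing action and bound the minimum using the anchor $z_{t+1}$ assigned to the resulting prefix. This produces a feasible $a'$ with
$$\hat V(s_0,0,0)/\Gamma\le\sum_t\tilde R_{t,a'_t}(z_t)+E .$$
The maps $\tilde f$ are $1$-Lipschitz, so every $z_t$ is within $E$ of the true state under $a'$. The rewards $\tilde R$ are $(1/T)$-Lipschitz. Hence $\hat V(s_0,0,0)\le\mathrm{OPT}+2E\Gamma$. It remains to construct a small scheme with $E\le\varepsilon k/2$.

**Sparse endpoints.** Let $\ell=1+\lfloor\log_2k\rfloor$ and $q=\lceil64\ell^2/\varepsilon^2\rceil$. Consider a starting point and a stretch of actions with $m\ge1$ changes. Apply Lemma 4 to the maps $\tilde f$, with $\kappa=\delta=1$ and $p=\min\{1,q/m\}$.

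The guide's mean squared error is at most $m^2/q$, and its expected number of changes is at most $q$. By Markov's inequality, some guide has at most $2q$ changes and ends within $2m/\sqrt q$ of the true endpoint. Fix one such guide, and call its final point the *sparse endpoint*. Given the starting point, the time interval and $m$, there are at most $(TN)^{2q}$ possible sparse endpoints.

**The scheme.** Let $t_0=0$, and let $t_i$ be the time just after the $i$-th change of $a'$. Let $\Phi_{i,j}$ be the exact evolution under $a'$ from time $t_i$ to time $t_j$, which is $1$-Lipschitz. Let $\nu(i)$ be the largest power of two dividing $i$.

Set $y_0=z_0$. For $i\ge1$, put $i'=i-\nu(i)$, and let $y_i$ be the sparse endpoint of the stretch from $t_{i'}$ to $t_i$, started at $y_{i'}$. We call this a *link* of length $\nu(i)$. It satisfies
$$\|y_i-\Phi_{i',i}(y_{i'})\|\le2\nu(i)/\sqrt q .$$
Set $z_{t_i}=y_i$, and follow the exact dynamics between these times. Each $z_t$ depends only on the actions before time $t$.

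The only nonzero terms in (12) are $\|y_i-\Phi_{i-1,i}(y_{i-1})\|$. The index $i-1$ is reached from $i'$ by links of lengths $\nu(i)/2,\nu(i)/4,\dots,1$, with no links if $\nu(i)=1$. Therefore
$$\|y_{i-1}-\Phi_{i',i-1}(y_{i'})\|\le2\nu(i)/\sqrt q,$$
and the $i$-th term is at most $4\nu(i)/\sqrt q$. Since $\sum_{i\le k}\nu(i)\le k\ell$, inequality (12) holds with $E=4k\ell/\sqrt q\le\varepsilon k/2$.

**Counting the anchors.** A point $z_t$ is determined by $t$, the number $i$ of changes so far, and the end time and guide of each link on the chain from $0$ to $i$. This chain has at most $\ell$ links, whose lengths are fixed by the binary expansion of $i$. The number of anchors is thus at most
$$T(k+1)\big(T(TN)^{2q}\big)^\ell=(TN)^{O(\ell^3/\varepsilon^2)} .\qquad∎$$
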